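\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1.}}{\hfill\qed\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[1]

\title{\bf A Uniform Tsallis-to-KL Limit for Regularized Optimal Transport: Renormalization and Sharp Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
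We compare the optimal couplings of Tsallis- and Kullback--Leibler (KL)-regularized optimal transport uniformly in the regularization parameter $\varepsilon$. We show that the limit $q\downarrow1$ is not uniform when both problems use the same parameter, and that it becomes uniform once the KL parameter is renormalized. For the quadratic cost and arbitrary log-concave marginals on $\mathbb R^d$, the Tsallis coupling lies within total variation distance $C(q-1)d$ of a KL coupling, for every $\varepsilon>0$ and with a universal constant $C$. The order $\min\{1,(q-1)d\}$ is sharp, whichever KL parameter is used. For compactly supported bounded densities and nondegenerate $C^2$ costs, we obtain a uniform error $O(q-1)$ with the explicit parameter $\varepsilon^{2/(2+d(q-1))}$. Without renormalization, the distance is of exact order $\min\{1,(q-1)\log(1/\varepsilon)\}$. The proofs rest on an exact variational identity and on concentration estimates, uniform in $\varepsilon$, for the logarithmic density of the KL coupling.
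\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport is usually regularized by the Kullback--Leibler (KL) divergence, which leads to the Schr\"odinger bridge and to Sinkhorn's algorithm \cite{Cuturi,Nutz}. The Tsallis divergence \cite{Tsallis,Muzellec} embeds this choice in a family indexed by $q$. For $q>1$ the optimal couplings can be sparse, whereas the KL coupling has full support. In practice the regularization parameter is small and the dimension may be large. It is therefore natural to ask how close $q$ must be to $1$, in terms of these two quantities, for the two regularizations to produce nearly the same coupling.

Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish probability spaces, put $m=\mu_1\otimes\mu_2$, and write $\Pi=\Pi(\mu_1,\mu_2)$ for the set of couplings. Throughout, the cost $c$ is continuous and satisfies $0\le c(x,y)\le c_1(x)+c_2(y)$ for some $c_i\in L^1(\mu_i)$. For $d\gamma=\sigma\,dm$ and $1<q\le2$, let
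\[
\KL(\gamma,m)=\int\sigma\log\sigma\,dm,\qquad D_q(\gamma,m)=\frac1{q-1}\int(\sigma^q-\sigma)\,dm,
\]
with the value $+\infty$ if $\gamma\not\ll m$. For $\eta,\ep>0$, the two regularized problems are
\begin{align}
\OT_\eta&=\inf_{\gamma\in\Pi}\left\{\int c\,d\gamma+\eta\,\KL(\gamma,m)\right\},\label{eq:KLOT}\\
\OT_{q,\ep}&=\inf_{\gamma\in\Pi}\left\{\int c\,d\gamma+\ep D_q(\gamma,m)\right\}.\label{eq:TOT}
\end{align}
By narrow compactness of $\Pi$, lower semicontinuity and strict convexity, they have unique minimizers, denoted by $\pi_\eta$ and $\pi_{q,\ep}$. We set
\[
L_\eta=\log\frac{d\pi_\eta}{dm},\qquad I(\eta)=\int L_\eta\,d\pi_\eta=\KL(\pi_\eta,m),
\]
and call these the \emph{information density} and the \emph{mutual information} of $\pi_\eta$. The norm $\|\cdot\|_{\TV}$ is the $L^1$ norm of densities.

Suguro and Yachimura \cite{SY26} studied the limit $q\downarrow1$ for bounded costs and fixed $\ep$. They proved that $\pi_{q,\ep}\to\pi_\ep$ narrowly and that $0\le\OT_{q,\ep}-\OT_\ep\le\ep H_\ep(q-1)$, where $H_\ep$ grows like $\ep^{-1}\|c\|_\infty\exp(5\|c\|_\infty/\ep)$. They also showed that \eqref{eq:TOT} differs from a Tsallis information projection by an explicit correction term. Our starting point is an identity in the same spirit. It compares \eqref{eq:TOT} with a KL projection whose parameter $\eta$ is left free, and its correction term has a sign. Put
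\begin{gather*}
R_q(z)=\frac{e^{(q-1)z}-1}{q-1}-z\ \ge0,\\
A_{q,\ep}(\eta)=\OT_\eta-\frac{\eta\log(\eta/\ep)-\eta+\ep}{q-1}.
\end{gather*}

\begin{prop}\label{prop:identity}
Let $1<q\le2$, $\ep,\eta>0$ and $b=(q-1)^{-1}\log(\eta/\ep)$. For every $\gamma\in\Pi$ with $\KL(\gamma,m)<+\infty$,
\[
\int c\,d\gamma+\ep D_q(\gamma,m)=A_{q,\ep}(\eta)+\eta\left\{\KL(\gamma,\pi_\eta)+\int R_q\left(\log\frac{d\gamma}{dm}-b\right)d\gamma\right\}.
\]
\end{prop}

Since $R_q(z)\approx(q-1)z^2/2$, one should choose $\eta$ so that $b$ is a typical value of $L_\eta$. Taking $b$ to be the mean of $L_\eta$ gives the equation
\begin{equation}\label{eq:renorm}
\eta=\ep\exp\bigl((q-1)I(\eta)\bigr).
\end{equation}
It has exactly one solution (Lemma~\ref{lem:eta}), which we call the \emph{renormalized parameter}. It is analogous to the ``physical temperature'' of nonextensive thermodynamics \cite{Abe}. After this choice, the error depends on the fluctuations of $L_\eta$ and no longer on its size.

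The opposite limit, $\ep\downarrow0$ with $q$ fixed, is well understood. Rates for the optimal values were obtained in \cite{CPT,EN,MS,SY23}, and exact constants in \cite{Pal,GGM,CGN}. Sparsity and the local shape of the couplings are studied in \cite{GK,Yang}. Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite[Section~2.4]{CGN} check that their Tsallis and KL expansions are consistent as $q\downarrow1$, and point out that a double limit would require additional uniformity. We are not aware of an earlier estimate of the distance between Tsallis and KL couplings that is uniform in $\ep$.

The aim of this paper is to prove such estimates with their sharp orders. In the first theorem, the constant depends on neither the dimension, nor the marginals, nor $\ep$.

\begin{thm}\label{thm:main}
Let $\mu_1,\mu_2$ be probability measures on $\R^d$ with log-concave densities, and let $c(x,y)=|x-y|^2/2$. Let $\ep>0$ and $1<q\le2$, and let $\eta$ solve \eqref{eq:renorm}. Then, with a universal constant $C$,
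\begin{equation}\label{eq:mainTV}
\|\pi_{q,\ep}-\pi_\eta\|_{\TV}\le C(q-1)d.
\end{equation}
If $(q-1)\sqrt d\le1/40$, then also
\begin{equation}\label{eq:mainKL}
\KL(\pi_{q,\ep},\pi_\eta)\le C(q-1)^2d^2,\qquad 0\le\OT_{q,\ep}-A_{q,\ep}(\eta)\le C\eta(q-1)d.
\end{equation}
\end{thm}

No other choice of $\eta$ improves the order of \eqref{eq:mainTV}.

\begin{thm}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that the Brenier map from $\mu_1$ to $\mu_2$ is $\nabla\varphi$, where $\varphi\in C^2(\R^d)$ and $\nabla^2\varphi$ is bounded above and below by positive multiples of the identity. Then, with a universal constant $C$, for every $1<q\le2$,
\[
\liminf_{\ep\downarrow0}\ \inf_{\eta>0}\|\pi_{q,\ep}-\pi_\eta\|_{\TV}\ge C^{-1}\min\{1,(q-1)d\}.
\]
\end{thm}

The additional assumption holds whenever $\mu_1=\mu_2$. By Caffarelli's theorems \cite{Caffarelli}, it also holds for smooth densities $e^{-V_i}$ with $\nabla^2V_i$ bounded above and below by positive multiples of the identity. For each such pair,
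\[
\sup_{\ep>0}\ \inf_{\eta>0}\|\pi_{q,\ep}-\pi_\eta\|_{\TV}\asymp\min\{1,(q-1)d\}
\]
with universal constants. Thus the entire Tsallis regularization path merges with the KL path if and only if $(q-1)d\to0$.

In a fixed dimension, convexity is not needed and the renormalized parameter can be replaced by an explicit one. We also determine exactly when renormalization may be omitted.

\begin{thm}\label{thm:rough}
Let $\mu_1,\mu_2$ have bounded densities and compact supports $X_1,X_2\subset\R^d$. Let $c\in C^2(\R^d\times\R^d)$ be nonnegative, with $\det\nabla^2_{xy}c\ne0$ on $X_1\times X_2$. There exist $C>0$, $q_0>1$ and $\ep_0>0$, depending only on $\mu_1,\mu_2$ and $c$, with the following property. For $1<q\le q_0$, $0<\ep\le\ep_0$ and $\eta=\ep^{2/(2+d(q-1))}$,
\begin{equation}\label{eq:roughKL}
\KL(\pi_{q,\ep},\pi_\eta)\le C(q-1)^2,\qquad0\le\OT_{q,\ep}-A_{q,\ep}(\eta)\le C\eta(q-1),
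\end{equation}
whereas
\begin{equation}\label{eq:same}
C^{-1}\min\left\{1,(q-1)\log\tfrac1\ep\right\}\le\|\pi_{q,\ep}-\pi_\ep\|_{\TV}\le C\min\left\{1,(q-1)\log\tfrac1\ep\right\}.
\end{equation}
\end{thm}

In particular, as $(q,\ep)\to(1,0)$, the couplings $\pi_{q,\ep}$ and $\pi_\ep$ merge if and only if $(q-1)\log(1/\ep)\to0$. The couplings $\pi_{q,\ep}$ and $\pi_\eta$ always merge. No regularity of the optimal map, lower bound on the densities or regularity of the supports is assumed. The order of the arguments of $\KL$ matters. For the quadratic cost, $m(\operatorname{supp}\pi_{q,\ep})\to0$ as $\ep\downarrow0$ \cite{Yang}, and so $\KL(\pi_\eta,\pi_{q,\ep})=+\infty$ for small $\ep$.

The main step toward Theorem~\ref{thm:main} is to show that $L_\eta$ fluctuates on the scale $\sqrt d$ for every $\eta$. For a single log-concave density, concentration of this kind is due to Bobkov and Madiman \cite{BM}, with sharp forms in \cite{Nguyen,FMW}. Those results do not apply directly, since $\pi_\eta$ need not be log-concave. We use only the log-concavity of its conditional laws, and combine a dimensional Brascamp--Lieb inequality of the type in \cite{Harge,Nguyen,BGG} with the Cram\'er--Rao inequality. Chewi and Pooladian \cite{CP} paired the ordinary Brascamp--Lieb and Cram\'er--Rao inequalities to bound the Hessians of Schr\"odinger potentials. Our argument can be viewed as a discrete-time counterpart of the Bochner method that Klartag and Kolesnikov \cite{KK} applied to the Brenier map.

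Section~\ref{sec:pre} proves Proposition~\ref{prop:identity} and reduces the error estimates to bounds on $L_\eta$. These bounds are established in Section~\ref{sec:info}. Section~\ref{sec:error} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:rough}, and Section~\ref{sec:sharp} that of Theorem~\ref{thm:sharp}.

\section{Preliminaries}\label{sec:pre}

From now on $a=q-1$. Unless another measure is indicated, $\E$ denotes expectation under $\pi_\eta$. The letter $C$ denotes constants that may change from line to line.

\subsection{Schr\"odinger potentials and the renormalized parameter}

There exist $u\in L^1(\mu_1)$ and $v\in L^1(\mu_2)$ such that $L_\eta(x,y)=(u(x)+v(y)-c(x,y))/\eta$; see \cite[Section~4]{Nutz}. In particular, $\pi_\eta$ is equivalent to $m$, and $L_\eta$ is integrable under every coupling. The marginal conditions read
\begin{equation}\label{eq:schr}
\int e^{L_\eta(x,y)}\,d\mu_2(y)=1,\qquad\int e^{L_\eta(x,y)}\,d\mu_1(x)=1.
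\end{equation}
When the supports are compact, we use the continuous versions of $u,v$ defined by \eqref{eq:schr}. For $\gamma\in\Pi$ we have $\KL(\gamma,m)=\KL(\gamma,\pi_\eta)+\int L_\eta\,d\gamma$, and hence
\begin{equation}\label{eq:pyth}
\int c\,d\gamma+\eta\,\KL(\gamma,m)=\OT_\eta+\eta\,\KL(\gamma,\pi_\eta).
\end{equation}

\begin{lem}\label{lem:eta}
The function $I$ is nonincreasing and continuous. Equation \eqref{eq:renorm} has a unique solution $\eta$, and $\eta\ge\ep$.
\end{lem}

\begin{proof}
Adding the minimality inequalities for two parameters shows that $I$ is nonincreasing. The function $\eta\mapsto\OT_\eta$ is finite and concave, hence continuous. If $\eta_j\to\eta$, then \eqref{eq:pyth} gives
\[
\eta\,\KL(\pi_{\eta_j},\pi_\eta)=\OT_{\eta_j}-\OT_\eta+(\eta-\eta_j)I(\eta_j)\to0.
\]
Since $c$ is uniformly integrable over $\Pi$, Pinsker's inequality implies $\int c\,d\pi_{\eta_j}\to\int c\,d\pi_\eta$. Therefore $I(\eta_j)\to I(\eta)$. Finally, $\log(\eta/\ep)-aI(\eta)$ is continuous and strictly increasing in $\eta$, is nonpositive at $\eta=\ep$, and tends to $+\infty$.
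\end{proof}

\subsection{Comparison of optimal couplings}

\begin{pf}{Proposition \ref{prop:identity}}
Put $z=\log(d\gamma/dm)-b$. Since $\ep e^{ab}=\eta$ and $e^{az}/a=R_q(z)+z+1/a$,
\[
\ep D_q(\gamma,m)=\frac\eta a\int e^{az}\,d\gamma-\frac\ep a=\eta\int R_q(z)\,d\gamma+\eta\,\KL(\gamma,m)-\eta b+\frac{\eta-\ep}a.
\]
Now add $\int c\,d\gamma$ and use \eqref{eq:pyth}.
\end{pf}

Testing the identity with $\pi_\eta$ bounds $\KL(\pi_{q,\ep},\pi_\eta)$ only by a multiple of $a$. The next proposition improves this to $a^2$.

\begin{prop}\label{prop:compare}
Let $Z=L_\eta-a^{-1}\log(\eta/\ep)$. Suppose that $\E e^{|Z|/S}\le M$ for some $S\ge1$ with $aS\le1/4$. Then, with a universal constant $C$,
\[
\KL(\pi_{q,\ep},\pi_\eta)\le CMa^2S^4,\qquad0\le\OT_{q,\ep}-A_{q,\ep}(\eta)\le CM\eta aS^2.
\]
\end{prop}

\begin{proof}
Write $R=R_q$. This function is convex and satisfies
\[
0\le R(z)\le\tfrac12az^2e^{a|z|},\qquad|R'(z)|\le a|z|e^{a|z|}.
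\]
Since $\KL\le D_q$, Proposition~\ref{prop:identity} applies to $\pi_{q,\ep}$. Comparing with $\gamma=\pi_\eta$ gives $0\le\OT_{q,\ep}-A_{q,\ep}(\eta)\le\eta\,\E R(Z)$, which yields the second assertion. With $r=d\pi_{q,\ep}/d\pi_\eta$ and $\Phi(r)=r\log r-r+1$, the same comparison gives
\begin{equation}\label{eq:minimal}
\E\Phi(r)=\KL(\pi_{q,\ep},\pi_\eta)\le\E\bigl[R(Z)-rR(Z+\log r)\bigr]<+\infty,
\end{equation}
where the second term in the bracket is zero if $r=0$. We claim that
\begin{equation}\label{eq:pointwise}
R(z)-rR(z+\log r)\le\bigl(R(z)+|R'(z)|\bigr)\sqrt{2\Phi(r)}\qquad(z\in\R,\ r\ge0).
\end{equation}
If $r\ge1$, the left-hand side is at most $R(z)-R(z+\log r)\le|R'(z)|\log r$, and $(\log r)^2\le2\Phi(r)$. If $r<1$, convexity bounds it by
\[
(1-r)R(z)+|R'(z)|\,r|\log r|\le(1-r)\bigl(R(z)+|R'(z)|\bigr),
\]
and $(1-r)^2\le2\Phi(r)$. This proves \eqref{eq:pointwise}. Inserting it into \eqref{eq:minimal} and applying the Cauchy--Schwarz inequality, we obtain
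\[
\KL(\pi_{q,\ep},\pi_\eta)\le2\,\E\bigl(R(Z)+|R'(Z)|\bigr)^2\le a^2\,\E\bigl[(4Z^2+Z^4)e^{2a|Z|}\bigr].
\]
Since $2a\le1/(2S)$, the last integrand is at most $CS^4e^{|Z|/S}$.
\end{proof}

We also need to compare two KL couplings.

\begin{lem}\label{lem:twoKL}
If $0<\eta'\le\eta$ and $t=2(\eta/\eta'-1)$, then $\KL(\pi_{\eta'},\pi_\eta)\le\log\E e^{t(L_\eta-I(\eta))}$.
\end{lem}

\begin{proof}
By \eqref{eq:pyth}, the functional minimized by $\pi_{\eta'}$ equals
\[
\OT_\eta+\eta'\KL(\gamma,\pi_\eta)-(\eta-\eta')\int L_\eta\,d\gamma.
\]
Comparison with $\gamma=\pi_\eta$ and the Donsker--Varadhan inequality give
\[
2\,\KL(\pi_{\eta'},\pi_\eta)\le\int t\bigl(L_\eta-I(\eta)\bigr)\,d\pi_{\eta'}\le\KL(\pi_{\eta'},\pi_\eta)+\log\E e^{t(L_\eta-I(\eta))}.\qedhere
\]
\end{proof}

\section{Concentration of the information density}\label{sec:info}

\subsection{Log-concave marginals}

All constants in this subsection are universal.

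\begin{prop}\label{prop:logconcave}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eta>0$,
\[
\log\E e^{t(L_\eta-I(\eta))}\le180\,d\,t^2\qquad\text{for }|t|\le\frac1{10\sqrt d}.
\]
\end{prop}

We begin with a dimensional Brascamp--Lieb inequality. It follows from the $L^2$ method of \cite{Harge,Nguyen,BGG}. We include the proof because we need an exponential weight.

\begin{lem}\label{lem:BL}
Let $\psi$ be smooth and convex on $\R^d$. Let $V:\R^d\to(-\infty,+\infty]$ be convex and lower semicontinuous, and suppose that its domain is bounded and has nonempty interior. Put $U=\psi+V$, and let $\nu$ be the probability measure proportional to $e^{-U}dy$. For $0<|s|\le1/4$, set $h=e^{sU}$ and $\theta^2=2ds^2\,\E_\nu h^2$. Then
\begin{equation}\label{eq:BL1}
\Var_\nu h\le\theta^2.
\end{equation}
If $\nabla^2\psi>0$ everywhere, then every $G\in C^\infty(\R^d)$ satisfies
\begin{equation}\label{eq:BL2}
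\Cov_\nu(h,G)^2\le\theta^2\Bigl(\E_\nu\bigl\langle(\nabla^2\psi)^{-1}\nabla G,\nabla G\bigr\rangle-\Var_\nu G\Bigr).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $G$ has compact support. Mollifying the Moreau envelopes of $V$ gives smooth convex functions $V_n\to V$ pointwise, with $V_n\ge|y|^2-C_V$ for a constant $C_V$ independent of $n$. By dominated convergence, it suffices to prove both inequalities with $V_n$ in place of $V$. We thus assume that $U$ is smooth and finite.

Let $\mathcal Af=-\Delta f+\nabla U\cdot\nabla f$ for $f\in C_c^\infty(\R^d)$. Bochner's formula gives
\[
\E_\nu(\mathcal Af)^2=\E_\nu\|\nabla^2f\|_{\mathrm{HS}}^2+\E_\nu\langle\nabla^2U\nabla f,\nabla f\rangle\ge\frac1d\,\E_\nu(\Delta f)^2+\E_\nu\langle\nabla^2\psi\nabla f,\nabla f\rangle.
\]
Two integrations by parts give
\[
\E_\nu[h\,\mathcal Af]=s\,\E_\nu[h\nabla U\cdot\nabla f]=\frac s{1-s}\,\E_\nu[h\,\Delta f].
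\]
Since $(1-s)^{-2}\le2$, it follows that
\begin{equation}\label{eq:BL3}
\bigl(\E_\nu[h\,\mathcal Af]\bigr)^2\le\theta^2\Bigl(\E_\nu(\mathcal Af)^2-\E_\nu\langle\nabla^2\psi\nabla f,\nabla f\rangle\Bigr).
\end{equation}
The functions $\mathcal Af$ are dense in the mean-zero subspace of $L^2(\nu)$; see \cite{CFM}. Dropping the last term of \eqref{eq:BL3} and letting $\mathcal Af\to h-\E_\nu h$ proves \eqref{eq:BL1}. Next,
\[
2\,\E_\nu[G\,\mathcal Af]=2\,\E_\nu[\nabla G\cdot\nabla f]\le\E_\nu\langle(\nabla^2\psi)^{-1}\nabla G,\nabla G\rangle+\E_\nu\langle\nabla^2\psi\nabla f,\nabla f\rangle.
\]
Inserting this into \eqref{eq:BL3} and letting $\mathcal Af\to G-\E_\nu G$ proves \eqref{eq:BL2}.
\end{proof}

\begin{pf}{Proposition \ref{prop:logconcave}}
Write $\pi=\pi_\eta$, $L=L_\eta$ and $d\mu_i=e^{-V_i}dx$, with $V_i$ convex and lower semicontinuous. In the first three steps we assume that both supports are compact.

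\emph{Step 1: an inequality for the conditional expectations.} We have $L=x\cdot y/\eta-\psi_1(x)-\psi_2(y)$, where by \eqref{eq:schr}
\[
\psi_2(y)=\log\int e^{x\cdot y/\eta-\psi_1(x)}\,d\mu_1(x),
\]
and symmetrically for $\psi_1$. These functions are smooth on $\R^d$, and $\nabla^2\psi_2(y)=\eta^{-2}\Cov(x\mid y)>0$. The Lebesgue density of $\pi$ is $e^{-J}$, where
\[
J(x,y)=V_1(x)+V_2(y)-L(x,y).
\]
The function $J$ is bounded below and is convex in each variable separately. Fix $0<|s|\le1/4$ and put $h=e^{sJ}\in L^2(\pi)$ and $\theta^2=2ds^2\|h\|^2$. Norms and scalar products are those of $L^2(\pi)$. Let $P_1=\E[\,\cdot\mid x]$ and $P_2=\E[\,\cdot\mid y]$, which are orthogonal projections. Applying \eqref{eq:BL1} to the conditional laws and integrating gives
\begin{equation}\label{eq:condvar}
\|h-P_1h\|\le\theta,\qquad\|h-P_2h\|\le\theta.
\end{equation}

Let $F\in L^2(\mu_1)$ and $G=P_2F$. The function $G(y)=\int F(x)e^{L(x,y)}d\mu_1(x)$ is smooth on $\R^d$, and $\nabla G(y)=\eta^{-1}\Cov(F,x\mid y)$. The variance of the linear regression of $F$ on $x$ does not exceed the variance of $F$. This gives the Cram\'er--Rao inequality
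\[
\bigl\langle(\nabla^2\psi_2)^{-1}\nabla G,\nabla G\bigr\rangle(y)\le\Var(F\mid y).
\]
Apply \eqref{eq:BL2} to the conditional law of $y$ given $x$, with $U=J(x,\cdot)$ and $V=V_2$. The smooth part of $U$ has Hessian $\nabla^2\psi_2$, independently of $x$. Integrating in $x$ and using the Cauchy--Schwarz inequality, we get
\[
\langle h,G-P_1G\rangle^2\le\theta^2\bigl(\|F-G\|^2-\|G-P_1G\|^2\bigr).
\]
Since $\langle F,P_1G\rangle=\langle F,G\rangle=\|G\|^2$, the expression in parentheses equals
\[
\|F\|^2-2\|G\|^2+\|P_1G\|^2=\|F-P_1G\|^2.
\]
We have therefore shown that
\begin{equation}\label{eq:key1}
|\langle h,P_2F-P_1P_2F\rangle|\le\theta\,\|F-P_1P_2F\|\qquad(F\in L^2(\mu_1)).
\end{equation}
By symmetry,
\begin{equation}\label{eq:key2}
|\langle h,P_1G-P_2P_1G\rangle|\le\theta\,\|G-P_2P_1G\|\qquad(G\in L^2(\mu_2)).
\end{equation}

\emph{Step 2: the variance of $h$.} Let $K=P_1P_2$, a self-adjoint operator on $L^2(\mu_1)$. For $G=P_2F$ we have $G-P_2P_1G=P_2(F-KF)$. Adding \eqref{eq:key1} and \eqref{eq:key2} gives
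\[
|\langle P_1P_2h,F-KF\rangle|=|\langle h,P_2(F-KF)\rangle|\le2\theta\,\|F-KF\|.
\]
If $KF=F$, then $\|P_2F\|=\|F\|$. Hence $F(x)=P_2F(y)$ holds $\pi$-a.e., and thus $m$-a.e., so $F$ is constant. The functions $F-KF$ are therefore dense in the mean-zero subspace of $L^2(\mu_1)$, and we conclude that $\|P_1P_2h-\E h\|\le2\theta$. By \eqref{eq:condvar}, $\|P_1h-\E h\|\le3\theta$, and
\begin{equation}\label{eq:varh}
\Var(e^{sJ})=\|h-P_1h\|^2+\|P_1h-\E h\|^2\le10\,\theta^2=20\,ds^2\,\E e^{2sJ}.
\end{equation}

\emph{Step 3: exponential moments.} We use the iteration of Aida and Stroock \cite{AS}. Let $\Lambda(t)=\log\E e^{t(J-\E J)}$. For $|t|\le(10d)^{-1/2}$, inequality \eqref{eq:varh} with $s=t/2$ gives
\[
\Lambda(t)\le2\Lambda(t/2)-\log(1-5dt^2)\le2\Lambda(t/2)+10\,dt^2.
\]
Since $2^n\Lambda(2^{-n}t)\to0$, iteration yields $\Lambda(t)\le20\,dt^2$. By \eqref{eq:BL1} with $\psi=0$, inequality \eqref{eq:varh} also holds for $V_1$ and $V_2$ in place of $J$, and hence so does this bound. As $L=V_1+V_2-J$, H\"older's inequality with three equal exponents proves the proposition for compact supports.

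\emph{Step 4: general supports.} Let $B_n$ be the ball of radius $n$ centered at the origin. Let $\mu_i^n$ be $\mu_i$ conditioned on $B_n$, and let $\pi^n$ and $L^n$ be the corresponding KL coupling and information density. On $\Pi(\mu_1^n,\mu_2^n)$, the functional minimized by $\pi^n$ differs from $\eta\,\KL(\cdot,\pi)$ by a constant.

We build a competitor by truncation and a product correction, as in \cite[Section~3]{SY26}. Let $\pi'$ be the restriction of $\pi$ to $B_n\times B_n$, and let $\dl=1-\pi(B_n\times B_n)$. Then $\dl>0$, unless both supports are compact, and $\dl\to0$. Let $\alpha_i$ be $\mu_i^n$ minus the $i$-th marginal of $\pi'$. This measure has mass $\dl$, and $0\le\alpha_i\le2\mu_i$ for large $n$. The measure $\pi'+\alpha_1\otimes\alpha_2/\dl$ belongs to $\Pi(\mu_1^n,\mu_2^n)$. By convexity of $\KL$ and the bound $\eta|L|\le|u|+|v|+|x|^2+|y|^2$,
\begin{align*}
\KL(\pi^n,\pi)&\le(1-\dl)\log\frac1{1-\dl}+\dl\log\frac4{\dl^2}\\
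&\quad+\frac1\eta\int(|u|+|x|^2)\,d\alpha_1+\frac1\eta\int(|v|+|y|^2)\,d\alpha_2\longrightarrow0.
\end{align*}
Thus $d\pi^n/d\pi\to1$ in $L^1(\pi)$. On $B_n\times B_n$ we have
\[
L^n=L+\log\frac{d\pi^n}{d\pi}+\log m(B_n\times B_n).
\]
Hence the law of $L^n$ under $\pi^n$ converges narrowly to the law of $L$ under $\pi$. These laws are tight and, by Step 3, have uniformly bounded variances. Their means are therefore bounded and converge to $I(\eta)$. Fatou's lemma completes the proof.
\end{pf}

\subsection{Bounded densities and nondegenerate costs}\label{subsec:rough}

In this subsection the assumptions of Theorem~\ref{thm:rough} are in force, $0<\eta\le1$, and constants depend only on $\mu_1,\mu_2$ and $c$. The expected size of $L_\eta$ is $\frac d2\log\frac1\eta$; compare \cite{CPT,MS}. We need exponential tails around this value.

\begin{prop}\label{prop:rough}
Let $Z_\eta=L_\eta-\frac d2\log\frac1\eta$. Then $\pi_\eta(|Z_\eta|>t)\le Ce^{-2t/(d+2)}$ for all $t\ge0$.
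\end{prop}

\begin{proof}
By nondegeneracy and compactness, $|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge C^{-1}|y-y'|$ whenever $x\in X_1$ and $y,y'\in X_2$ are sufficiently close. Covering $X_2$ by finitely many small sets shows that, for all $x\in X_1$, $p\in\R^d$ and $t>0$,
\begin{equation}\label{eq:cover}
\{y\in X_2:|\nabla_xc(x,y)-p|\le t\}\ \text{ is covered by $C$ balls of radius $Ct$.}
\end{equation}

We next use semiconcavity, in the manner of the integrated Alexandrov estimate of \cite{CPT}. The first equation in \eqref{eq:schr} defines $u$ as a $C^2$ function on $\R^d$, with
\[
\nabla u=\E[\nabla_xc\mid x],\qquad\nabla^2u=\E[\nabla_{xx}^2c\mid x]-\eta^{-1}\Cov(\nabla_xc\mid x).
\]
Fix a closed ball $B$ containing the $2\sqrt d$-neighborhood of $X_1$. Let $\lambda=\sup_{B\times X_2}\|\nabla_{xx}^2c\|$ and $w=\lambda|x|^2/2-u$. On $B$ we have
\[
\nabla^2w\ge\eta^{-1}\Cov(\nabla_xc\mid x)\ge0,\qquad|\nabla w|\le C.
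\]
The divergence theorem gives $\int_B\Delta w\,dx\le C$. Therefore the vector $\xi(x,y)=\eta^{-1/2}(\nabla u(x)-\nabla_xc(x,y))$ satisfies
\begin{equation}\label{eq:xi}
\E|\xi|^2\le\int\Delta w\,d\mu_1\le C.
\end{equation}
For $0<\ell\le2$ and $x\in X_1$, set
\[
\omega_\ell(x)=\sup_{z\in[-\ell,\ell]^d}\bigl(w(x+z)-w(x)-\nabla w(x)\cdot z\bigr).
\]
By convexity, $\omega_\ell(x)\le\sum_{z\in\{-\ell,\ell\}^d}(w(x+z)-w(x))$. Moreover,
\[
w(x+z)+w(x-z)-2w(x)\le|z|^2\int_{-1}^1\Delta w(x+tz)\,dt.
\]
Consequently,
\begin{equation}\label{eq:omega}
\int\omega_\ell\,d\mu_1\le C\ell^2.
\end{equation}

Let $0<s\le1$ and $\ell=s\sqrt\eta$, and let $Q(x)$ be the cube containing $x$ in a grid of side $\ell$. At most $C\ell^{-d}$ cubes meet $X_1$. Together with \eqref{eq:xi} and \eqref{eq:omega}, this shows that, outside a set of $\pi_\eta$-measure at most $Cs^2$,
\[
|\xi(x,y)|\le1/s,\qquad\omega_\ell(x)\le\eta,\qquad\mu_1(Q(x))\ge s^2\ell^d.
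\]
At a point satisfying these conditions, every $x'\in Q(x)$ obeys
\[
L_\eta(x',y)-L_\eta(x,y)\ge\frac{\xi(x,y)\cdot(x'-x)}{\sqrt\eta}-\frac{\omega_\ell(x)}\eta\ge-\sqrt d-1.
\]
The second equation in \eqref{eq:schr} now gives $1\ge e^{L_\eta(x,y)-\sqrt d-1}s^2\ell^d$. Thus
\[
\pi_\eta\bigl(Z_\eta>\sqrt d+1+(d+2)\log(1/s)\bigr)\le Cs^2.
\]
For the lower tail, \eqref{eq:cover} gives $m(|\xi|\le1/s)\le Cs^{-d}\eta^{d/2}$. Hence
\[
\pi_\eta\bigl(Z_\eta<-(d+2)\log(1/s)\bigr)\le\pi_\eta(|\xi|>1/s)+s^{d+2}\eta^{-d/2}\,m(|\xi|\le1/s)\le Cs^2.\qedhere
\]
\end{proof}

\section{Uniform error estimates for the Tsallis-to-KL limit}\label{sec:error}

\subsection{Error estimates for log-concave marginals}

\begin{pf}{Theorem \ref{thm:main}}
By \eqref{eq:renorm}, the function $Z$ of Proposition~\ref{prop:compare} is $L_\eta-I(\eta)$. With $S=10\sqrt d$, Proposition~\ref{prop:logconcave} gives $\E e^{|Z|/S}\le2e^{9/5}$. If $a\sqrt d\le1/40$, Proposition~\ref{prop:compare} yields \eqref{eq:mainKL}, and \eqref{eq:mainTV} follows by Pinsker's inequality. Otherwise $ad>1/40$, and \eqref{eq:mainTV} holds because its left-hand side is at most $2$.
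\end{pf}

\begin{rem}
Lemma~\ref{lem:twoKL} and Proposition~\ref{prop:logconcave} imply $\|\pi_\eta-\pi_\ep\|_{\TV}\le C\sqrt d\log(\eta/\ep)$. Since $\log(\eta/\ep)=aI(\eta)\le aI(\ep)$, we also obtain an estimate without renormalization:
\[
\|\pi_{q,\ep}-\pi_\ep\|_{\TV}\le C(q-1)\bigl(d+\sqrt d\,I(\ep)\bigr).
\]
\end{rem}

\subsection{Error estimates for nondegenerate costs}

We return to the setting and notation of Section~\ref{subsec:rough}. The next lemma shows that a change of the KL parameter remains visible in total variation, however small the parameter is.

\begin{lem}\label{lem:speed}
There exists $\eta_0>0$ such that, for $0<\eta'<\eta\le\eta_0$,
\[
C^{-1}\min\{1,\log(\eta/\eta')\}\le\|\pi_{\eta'}-\pi_\eta\|_{\TV}\le C\min\{1,\log(\eta/\eta')\}.
\]
\end{lem}

\begin{proof}
By Proposition~\ref{prop:rough}, $\log\E e^{t(L_\eta-I(\eta))}\le Ct^2$ for $|t|\le C^{-1}$. Lemma~\ref{lem:twoKL} and Pinsker's inequality then give the upper bound.

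For the lower bound, let $\dl=\|\pi_{\eta'}-\pi_\eta\|_{\TV}=\E|e^{L_{\eta'}-L_\eta}-1|$. We may assume that $\dl\le1/8$. Let $\Omega\subset X_1\times X_2$ be the set where
\[
|L_{\eta'}-L_\eta|\le8\dl,\qquad|Z_\eta|\le M,\qquad|\xi|\le M,\qquad\omega_{2\sqrt\eta}(x)\le M\eta.
\]
By Markov's inequality, the first condition fails with $\pi_\eta$-probability at most $1/4$. By Proposition~\ref{prop:rough}, \eqref{eq:xi} and \eqref{eq:omega}, we can fix a constant $M$ such that $\pi_\eta(\Omega)\ge1/2$. Then $m(\Omega)\ge C^{-1}\eta^{d/2}$. Hence some cube $Q$ of side $\sqrt\eta$ satisfies $m(\Omega\cap(Q\times X_2))\ge C^{-1}\eta^d$.

Fix $(x_0,y_0)\in\Omega\cap(Q\times X_2)$. The convexity of $w$ and the bound on $\omega_{2\sqrt\eta}(x_0)$ give $|\nabla u-\nabla u(x_0)|\le C\sqrt\eta$ on $Q$. Every $(x,y)\in\Omega\cap(Q\times X_2)$ therefore satisfies $|\nabla_xc(x_0,y)-\nabla u(x_0)|\le C\sqrt\eta$. By \eqref{eq:cover} and the boundedness of the densities, there is a ball $Q'$ of radius $C\sqrt\eta$ such that $\Omega'=\Omega\cap(Q\times Q')$ has Lebesgue measure $|\Omega'|\ge C^{-1}\eta^d$.

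Consider the quadruples $(x,x',y,y')\in Q^2\times(Q')^2$ for which all four points of $\{x,x'\}\times\{y,y'\}$ lie in $\Omega'$. By two applications of the Cauchy--Schwarz inequality, they form a set of Lebesgue measure at least
\[
\frac{|\Omega'|^4}{|Q|^2|Q'|^2}\ge C^{-1}\eta^{2d}.
\]
For a function $f$, write $\square f=f(x,y)+f(x',y')-f(x,y')-f(x',y)$. Let $H$ be the value of $\nabla^2_{xy}c$ at a point of $\Omega'$, so that $\|H^{-1}\|\le C$. Uniform continuity of $\nabla^2c$ on compact sets gives
\[
\square c=\langle x-x',H(y-y')\rangle+o(\eta),
\]
uniformly as $\eta\downarrow0$. For $0<t<1$, the quadruples in $Q^2\times(Q')^2$ with $|\langle x-x',H(y-y')\rangle|\le t^2\eta$ have measure at most $Ct\eta^{2d}$. Indeed, either $|y-y'|\le t\sqrt\eta$, or $x$ lies in a slab of width $Ct\sqrt\eta$ determined by the other three variables.

Choose first $t$ and then $\eta_0$ small. We find a quadruple whose four points lie in $\Omega$ and for which $|\square c|\ge t^2\eta/2$. The operation $\square$ annihilates the potentials, so
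\[
\frac{t^2}2\left(\frac\eta{\eta'}-1\right)\le\left(\frac1{\eta'}-\frac1\eta\right)|\square c|=|\square(L_{\eta'}-L_\eta)|\le32\dl.
\]
This proves the lower bound.
\end{proof}

\begin{pf}{Theorem \ref{thm:rough}}
For $\ep\le1$ and $\eta=\ep^{2/(2+da)}$, we have $a^{-1}\log(\eta/\ep)=\frac d2\log\frac1\eta$. Thus the function $Z$ of Proposition~\ref{prop:compare} is $Z_\eta$. Proposition~\ref{prop:rough} gives $\E e^{|Z|/(d+2)}\le C$. Hence \eqref{eq:roughKL} holds for $a\le1/(4d+8)$, and $\|\pi_{q,\ep}-\pi_\eta\|_{\TV}\le Ca$.

Furthermore, $\eta\le\ep^{2/(2+d)}\le\eta_0$ for small $\ep$, and
\[
\log\frac\eta\ep=\frac{da}{2+da}\log\frac1\ep.
\]
By Lemma~\ref{lem:speed}, $\|\pi_\eta-\pi_\ep\|_{\TV}$ is comparable to $\min\{1,a\log(1/\ep)\}$. The ratio of $a$ to this minimum is $\max\{a,1/\log(1/\ep)\}$, which is as small as we wish when $q_0-1$ and $\ep_0$ are small. The triangle inequality now gives \eqref{eq:same}.
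\end{pf}

\section{Sharpness of the dependence on $q$ and $d$}\label{sec:sharp}

Put $k=d/2$ and $q'=q/(q-1)$. For small regularization, the conditional laws of the KL coupling are nearly Gaussian, and those of the Tsallis coupling are nearly Barenblatt profiles. We first measure the distance between the radial parts of these profiles.

\begin{lem}\label{lem:gamma}
Let $k\ge1/2$ and $a,\beta>0$. On $(0,\infty)$, let $g(t)=t^{k-1}e^{-t}/\Gamma(k)$, and let $f$ be the probability density proportional to $t^{k-1}(\beta-t)_+^{1/a}$. Then $\|f-g\|_{L^1}\ge C^{-1}\min\{1,ak\}$, with $C$ universal.
\end{lem}

\begin{proof}
Let $\dl=\|f-g\|_{L^1}$. We may assume that $\dl$ is smaller than a suitable universal constant. On $(0,\beta)$, the concave function $h=\log(f/g)$ satisfies
\[
h'=1-\frac1{a(\beta-t)},\qquad h''=-a(1-h')^2.
\]
By Stirling's formula, $g\ge C^{-1}k^{-1/2}$ on $[k,k+\sqrt k]$. Divide this interval into seven equal parts. On each part, the average of $|f/g-1|$ is at most $C\dl$. Thus there are points $t_1<t_2<t_3<t_4<\beta$ in the first, third, fifth and seventh parts with $|h(t_i)|\le C\dl$.

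The mean value theorem gives $s_1\in(t_1,t_2)$ and $s_2\in(t_3,t_4)$ with $|h'(s_i)|\le C\dl/\sqrt k\le1/2$. Since $h'$ is monotone, $h''\le-a/4$ on $[s_1,s_2]$. This interval has length at least $\sqrt k/7$. Therefore $a\sqrt k/28\le h'(s_1)-h'(s_2)\le C\dl/\sqrt k$.
\end{proof}

From now on the assumptions of Theorem~\ref{thm:sharp} are in force. Let $f_i$ be the density of $\mu_i$, let $T=\nabla\varphi$, and let $\OT_0$ be the unregularized value. Define
\[
\kappa(x)=\frac{(2\pi)^k}{\Gamma(k)}\sqrt{f_1(x)f_2(T(x))},\qquad\beta(x)=\bigl(\kappa(x)\,\mathrm B(k,q')\bigr)^{-a/(1+ka)},
\]
where $\mathrm B$ is the beta function. With these definitions, $\kappa\,t^{k-1}(\beta-t)_+^{1/a}$ is a probability density in $t>0$.

We use the following expansions. They are proved in \cite{CGN} for absolutely continuous marginals with finite moments of some order larger than two, under our assumption on $\varphi$. The cost there is $|x-y|^2$, so the parameters in \cite{CGN} are $2\ep/a$ and $2\eta$.

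\begin{thm}[{\cite[Theorems 2.1 and 2.2]{CGN}}]\label{thm:CGN}
Let $1<q\le2$ and $\tau=(q\ep/a)^{1/(1+ka)}$. Then
\begin{align}
\lim_{\ep\downarrow0}\frac{\OT_{q,\ep}-\OT_0+\ep/a}\tau&=\frac{1+ka}{q+ka}\int\beta\,d\mu_1<+\infty,\label{eq:CGN1}\\
\lim_{\eta\downarrow0}\left(\frac{\OT_\eta-\OT_0}\eta+k\log\eta\right)&=-\int\log\bigl(\Gamma(k)\kappa\bigr)\,d\mu_1.\label{eq:CGN2}
\end{align}
\end{thm}

The right-hand side of \eqref{eq:CGN2} is finite, because log-concave densities have finite entropy.

\begin{pf}{Theorem \ref{thm:sharp}}
The passage from optimal values to local profiles in Steps 1 and 2 is a duality argument of the kind used in \cite{GGM,Yang}. Let
\[
\D(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y.
\]
Then $\int c\,d\gamma-\OT_0=\int\D\,d\gamma$ for $\gamma\in\Pi$, and $\D(x,y)$ is comparable to $|y-T(x)|^2$. Put $\nu_\tau=\tau^{-k}\mu_2$. The density $f_2$ is bounded, and it is continuous and positive at $T(x)$ for $\mu_1$-a.e.\ $x$. Substitute $y=T(x)+\sqrt\tau z$ and use the equation $\det\nabla^2\varphi=f_1/(f_2\circ T)$. For $\mu_1$-a.e.\ $x$, dominated convergence gives
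\begin{equation}\label{eq:local}
\lim_{\tau\downarrow0}\int\zeta\bigl(\D(x,y)/\tau\bigr)\,d\nu_\tau(y)=\kappa(x)\int_0^\infty\zeta(t)\,t^{k-1}\,dt
\end{equation}
for every continuous $\zeta$ with $\zeta(t)=O(e^{-t})$.

Fix arbitrary sequences $\ep_j\downarrow0$ and $\eta_j>0$. It suffices to prove the lower bound for $\|\pi_{q,\ep_j}-\pi_{\eta_j}\|_{\TV}$ along a subsequence. We omit the index $j$.

\emph{Step 1: the Tsallis coupling.} Let $\sigma=\tau^k\,d\pi_{q,\ep}/dm$. The conditional law of $y$ given $x$ is $\sigma(x,\cdot)\nu_\tau$. The quotient in \eqref{eq:CGN1} equals $\int E_\tau\,d\mu_1$, where
\[
E_\tau(x)=\int\left(\frac{\sigma\D}\tau+\frac{\sigma^q}q\right)d\nu_\tau\ge0.
\]
Put $p=\beta(x)-\D/\tau$. By Young's inequality,
\[
G_\tau(x):=\int\left(\frac{\sigma^q}q+\frac{p_+^{q'}}{q'}-\sigma p\right)d\nu_\tau=E_\tau(x)-\beta(x)+\frac1{q'}\int p_+^{q'}\,d\nu_\tau
\]
is nonnegative. By \eqref{eq:local}, the last term tends to $\beta/(q'+k)$. Hence
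\[
E_\tau-G_\tau\to E_0:=\frac{1+ka}{q+ka}\,\beta\qquad\mu_1\text{-a.e.}
\]
In particular $\liminf E_\tau\ge E_0$, while $\int E_\tau\,d\mu_1\to\int E_0\,d\mu_1$ by \eqref{eq:CGN1}. Since $E_\tau\ge0$, it follows that $E_\tau\to E_0$ in $L^1(\mu_1)$. Along a subsequence, $G_\tau\to0$ $\mu_1$-a.e.

Fix a point $x$ of convergence and let $\sigma^*=p_+^{1/a}\le\beta^{1/a}$. Since $q\le2$, the integrand of $G_\tau$ is at least $\frac a2\beta^{(q-2)/a}(\sigma^*-\sigma)_+^2$. The quantity $\nu_\tau(\sigma^*>0)$ stays bounded, so $\int(\sigma^*-\sigma)_+\,d\nu_\tau\to0$. Moreover, $\int\sigma\,d\nu_\tau=1$ and $\int\sigma^*d\nu_\tau\to1$. Thus $\|\sigma-\sigma^*\|_{L^1(\nu_\tau)}\to0$. By \eqref{eq:local}, the conditional law of $\D/\tau$ under $\pi_{q,\ep}$ converges narrowly to $\kappa\,t^{k-1}(\beta-t)_+^{1/a}dt$.

\emph{Step 2: the KL coupling.} Suppose that $\eta\to0$. Let $N_\eta(x)=\int e^{-\D/\eta}\,d\nu_\eta$, and let $\gamma_{\eta,x}$ be the probability measure $N_\eta(x)^{-1}e^{-\D/\eta}\nu_\eta$. The expression under the limit in \eqref{eq:CGN2} equals
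\[
\int\KL\bigl(\pi_\eta(\cdot\mid x),\gamma_{\eta,x}\bigr)\,d\mu_1-\int\log N_\eta\,d\mu_1.
\]
The functions $N_\eta$ are uniformly bounded above and converge a.e.\ to $\Gamma(k)\kappa$. By Fatou's lemma and \eqref{eq:CGN2}, the first integral tends to zero. Pass to a subsequence along which its integrand tends to zero a.e. By Pinsker's inequality and \eqref{eq:local}, for $\mu_1$-a.e.\ $x$ the conditional law of $\D/\eta$ under $\pi_\eta$ converges narrowly to $t^{k-1}e^{-t}dt/\Gamma(k)$.

\emph{Step 3: conclusion.} Still assuming $\eta\to0$, take a further subsequence such that $\tau/\eta\to\lambda\in[0,\infty]$. The couplings have the same first marginal. Their distance is therefore at least the $\mu_1$-average of the distance between the two conditional laws of $\D/\eta$.

If $0<\lambda<\infty$, these laws converge narrowly to the two laws of Lemma~\ref{lem:gamma}, with $\lambda\beta(x)$ in place of $\beta$. Total variation is narrowly lower semicontinuous. Hence Fatou's lemma gives
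\[
\liminf\|\pi_{q,\ep}-\pi_\eta\|_{\TV}\ge C^{-1}\min\{1,ak\}.
\]
If $\lambda\in\{0,\infty\}$, the two laws are asymptotically singular, because neither limit in Steps 1 and 2 has an atom at zero. The distance then tends to $2$.

It remains to treat a subsequence along which $\eta$ is bounded away from zero. Then $I(\eta)$ is bounded. The sets $\Omega_\tau=\{\D\le\sqrt\tau\}$ satisfy $m(\Omega_\tau)\to0$, and so
\[
\pi_\eta(\Omega_\tau)\le\frac{I(\eta)+\log2}{\log(1/m(\Omega_\tau))}\to0.
\]
On the other hand, $\int\D\,d\pi_{q,\ep}=O(\tau)$ by \eqref{eq:CGN1}, so $\pi_{q,\ep}(\Omega_\tau)\to1$. The distance again tends to $2$, and the proof is complete.
\end{pf}

\end{document}
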